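# COUNTING THE PEAKS OF THE VARIANCE OF A LEAST SQUARES SPLINE

Claude

*Autonomous unpublished manuscript*

*AMS subject classification.* Primary 62G08; secondary 41A15, 42C05.

*Key words and phrases.* Least squares spline, variance function, boundary kernel, total positivity, Christoffel function.

## Abstract

The pointwise variance of a least squares spline rises and falls along the interval. We count these oscillations. Suppose that the design has a density $f>0$ on $(0,1)$ with $tf(t)$ nondecreasing and $(1-t)f(t)$ nonincreasing, as the uniform design does. Then, for every order $m\ge2$ and every choice of simple knots, the variance function has exactly as many local maxima, endpoints included, as the spline has parameters. Its extrema are separated by the zeros of the two boundary kernels. Among positive $C^1$ densities on $[0,1]$, and among beta densities, no others have this property for all orders. The same count holds for the exact finite-sample variance under any positive continuous design density, if the knots have bounded mesh ratio and small spacing and the sample follows the density closely on each cell.

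## 1. Introduction

Let

$$Y_i=g(t_i)+\varepsilon_i,\qquad i=1,\dots,n,$$

where the $t_i$ lie in $[0,1]$ and the errors are centered and uncorrelated with variance $\sigma^2$. Fit by least squares a spline of order $m\ge2$ with $k$ simple interior knots. The model has $d=m+k$ parameters, and the fit satisfies

$$\hat g(s)=\frac1n\sum_{i=1}^nK(s,t_i)Y_i,\qquad \operatorname{Var}\hat g(s)=\frac{\sigma^2}{n}K(s,s).$$

Here $K$ is the kernel of the orthogonal projection onto the spline space with respect to the design measure.

Huang and Studden (1992) approximated $K$, for cubic splines with equally spaced knots, by a projection kernel on the whole line. They found that the leading term of the variance is not constant, but depends periodically on the position of $s$ between two knots. They also interpreted the projection kernel on $[0,1]$ as a boundary kernel. One may ask what remains of this ripple near the boundary, or when the knots are irregular. The variance then has a strong trend, which might be expected to erase some of the oscillations. How many peaks does $K(s,s)$ have?

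For polynomials ($k=0$) and the uniform design the answer is classical. The variance can be written in terms of Legendre polynomials (Guest, 1958). Its derivative is a multiple of $P_m'P_{m-1}'$, after the usual change of interval, and so there are $m$ peaks. See Gill, Bu and Yi (2026, Lemma 6.2) for a recent account.

For splines, Schwarz and Krivobokova (2016) extended the interior formula of Huang and Studden to every degree, with equally spaced knots. For unequal knots, Zhou, Shen and Wolfe (1998) and Huang (2003) studied the asymptotic size of the variance, and Passenbrunner and Shadrin (2014) bounded $|K(s,t)|$. These results do not determine the number of extrema, and we know of no earlier result that does so for splines with general knots.

We show that, for the uniform design, no placement of the knots can create or destroy a peak: there are always exactly $d$. The same is true whenever the design density satisfies two monotonicity conditions. Under mild regularity these conditions are also necessary for the count to hold in all orders. We have not found this characterization in the literature even for polynomials.

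The proof ties the ripple to the boundary. The kernels $K(\cdot,0)$ and $K(\cdot,1)$ decay quickly away from their endpoints, yet their zeros separate the extrema of the variance across the whole interval. The tools are the standard ones of total positivity (Karlin, 1968). Sign patterns of splines orthogonal to B-splines are also central in Shadrin (2001), for a different purpose. The new step is Proposition 2.2, in which every knot contributes a term of known sign.

Section 2 describes the boundary kernels and gives this identity. Section 3 states the count and its converse. Section 4 treats finite samples, and Section 5 collects some remarks. The longer proofs are deferred to two appendices.

## 2. The projection kernel and its boundary kernels

Let $0=\xi_0<\xi_1<\dots<\xi_{k+1}=1$, where $k\ge0$, and call the intervals $(\xi_i,\xi_{i+1})$ *cells*. Let $S$ consist of the $C^{m-2}$ functions on $[0,1]$ that are polynomials of degree less than $m$ on each cell. Its B-spline basis is $N_1,\dots,N_d$. The support of $N_j$ is $[\xi_{j-m},\xi_j]$, where $\xi_j=0$ for $j<0$ and $\xi_j=1$ for $j>k+1$.

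A *design* is a probability measure $\mu$ on $[0,1]$ with at least $2m-1$ support points in each cell. Put $\langle u,w\rangle=\int uw\,d\mu$, and let $P$ be the orthogonal projection onto $S$. With $M=[\langle N_i,N_j\rangle]$, define

$$K(s,t)=\sum_{i,j}N_i(s)(M^{-1})_{ij}N_j(t),\qquad v_r(s)=\partial_s^r\partial_t^rK(s,t)\big|_{t=s}.$$

When $\mu$ is the empirical measure of the $t_i$, we have $\operatorname{Var}\hat g^{(r)}(s)=\sigma^2v_r(s)/n$. The two boundary kernels are

$$A(s)=K(s,0),\qquad B(s)=K(s,1).$$

Fix $r$ with $0\le r\le m-2$ and write

$$F=A^{(r)},\qquad G=B^{(r)},\qquad \ell=d-r-1,\qquad W(u,w)=uw'-u'w.$$

A statement about derivatives at a knot is meant for each adjacent polynomial piece. Under an integral sign, discontinuous functions are taken to be right continuous, and left continuous at 1. A function *alternates at $e$ points* if it takes nonzero values of alternating sign at $e$ increasing points. The *collocation determinants* of a list $(u_1,\dots,u_e)$ are the numbers $\det[u_a(t_b)]$ with $t_1<\dots<t_e$.

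We use four known properties.

**Property 1** (Karlin, 1968; de Boor, 1976). For $j_1<\dots<j_e$, the collocation determinants of $(N_{j_1},\dots,N_{j_e})$ are nonnegative. They are positive when $N_{j_a}(t_a)>0$ for every $a$. No member of $S$ alternates at $d+1$ points.

**Property 2** (Karlin, 1968, Chapter 10; Schumaker, 1981, Chapter 4). The basis

$$(\tau_1,\dots,\tau_d)=\big(1,t,\dots,t^{m-1},(t-\xi_1)_+^{m-1},\dots,(t-\xi_k)_+^{m-1}\big)$$

has nonnegative collocation determinants. This remains true if $\tau_1$ is deleted, with or without some of the last $k$ functions. It also remains true if

$$\psi_i(t)=(t-\xi_i)_+^{m-2}$$

is inserted immediately before $\tau_{m+i}$.

**Property 3** (Jones and Karlovitz, 1970). Suppose that $e+1$ linearly independent continuous functions have nonnegative collocation determinants. Given $e$ points in $(0,1)$, some nontrivial combination of the functions is alternately $\ge0$ and $\le0$ on the $e+1$ intervals that these points determine.

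**Property 4** (the composition formula; Karlin, 1968). We have

$$\det[\langle u_a,w_b\rangle]=\int_{t_1<\dots<t_e}\det[u_a(t_b)]\,\det[w_a(t_b)]\,d\mu(t_1)\cdots d\mu(t_e).$$

In particular, all minors of $M$ are nonnegative, so $(-1)^{i+j}(M^{-1})_{ij}\ge0$.

**Proposition 2.1.** For every design, $(-1)^dW(F,G)>0$ on $[0,1]$. Each of $F$ and $G$ has exactly $\ell$ zeros in $[0,1]$, and changes sign at all of them. The zeros $a_j$ of $F$ and $b_j$ of $G$ satisfy

$$0<b_1<a_1<b_2<\dots<b_\ell<a_\ell<1 .$$

The function $W(F,G)/(FG)$ is positive on the intervals $(b_j,a_j)$ and negative outside their closures. Finally, $v_r'(0)<0<v_r'(1)$.

We attach two functions to each interior knot. Let $\alpha_i\in S$ be such that $\langle\alpha_i,u\rangle$ is the coefficient of $\tau_{m+i}$ in $u$, for all $u\in S$. Let

$$\beta_i=\psi_i-P\psi_i .$$

Fix $x\in[0,1]$, together with a closed cell containing it. For piecewise polynomials $u$ put

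$$\Lambda u=W(u^{(r)},F)(x)=F'(x)u^{(r)}(x)-F(x)u^{(r+1)}(x).\tag{2.1}$$

Let $\omega\in S$ satisfy $\langle\omega,u\rangle=\Lambda u$ for all $u\in S$. Taking $u=A$ and $u=B$ gives

$$\omega(0)=0,\qquad \omega(1)=-W(F,G)(x)\ne0.\tag{2.2}$$

**Proposition 2.2.** For every design and every polynomial $q$ of degree at most one,

$$\Lambda(q\omega')=\int q\,\omega\omega'\,d\mu+(m-1)\sum_{i=1}^kq(\xi_i)\,(\Lambda\alpha_i)(\Lambda\beta_i).\tag{2.3}$$

Moreover,

$$(\Lambda\alpha_i)(\Lambda\beta_i)\ge0,\qquad i=1,\dots,k.\tag{2.4}$$

*Proof of (2.3).* The coefficient of $\tau_{m+i}$ in $\omega$ is $\langle\alpha_i,\omega\rangle=\Lambda\alpha_i$. Hence $q\omega'$ differs from $(m-1)\sum_iq(\xi_i)(\Lambda\alpha_i)\psi_i$ by a member of $S$. It follows that

$$q\omega'=P(q\omega')+(m-1)\sum_iq(\xi_i)(\Lambda\alpha_i)\beta_i .$$

Apply $\Lambda$, and use $\Lambda P(q\omega')=\langle\omega,q\omega'\rangle$. □

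Proposition 2.1 and inequality (2.4) are proved in Appendix A.

## 3. The number of peaks

A *peak* is a point of local maximum on $[0,1]$, with the endpoints allowed. We say that $v_r$ is *fully oscillating* if there are points $0=z_0<y_1<z_1<\dots<y_\ell<z_\ell=1$ with the following two properties, for $j=1,\dots,\ell$.

(3.1) The function $v_r$ is strictly decreasing on $[z_{j-1},y_j]$ and strictly increasing on $[y_j,z_j]$.

(3.2) The zeros of the boundary kernels separate these points: $z_{j-1}<b_j<y_j<a_j<z_j$.

A fully oscillating $v_r$ has exactly $d-r$ peaks. Our assumption on the design is the following.

(3.3) The design has a density $f>0$ on $(0,1)$ such that $tf(t)$ is nondecreasing and $(1-t)f(t)$ is nonincreasing.

For differentiable $f$ this reads $-1/t\le f'(t)/f(t)\le1/(1-t)$. It holds for the uniform and arcsine densities, and whenever $1/f$ is concave.

**Theorem 3.1.** Assume (3.3). For every order $m\ge2$, every set of simple knots and every $0\le r\le m-2$, the function $v_r$ is fully oscillating. In particular, $K(s,s)$ has exactly $m+k$ peaks.

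The next theorem shows that (3.3) cannot be relaxed.

**Theorem 3.2.** Let the design density $f$ be positive and continuously differentiable on $(0,1)$, with $tf'(t)/f(t)$ bounded above. Suppose that $tf(t)$ fails to be nondecreasing. Then, for $k=0$ and all sufficiently large $m$, the function $K(s,s)$ has fewer than $m$ peaks. The same conclusion holds if $f(1-t)$ satisfies these hypotheses.

Together the two theorems give a characterization.

**Corollary 3.1.** Let $f$ be a positive $C^1$ density on $[0,1]$, or a beta density. Then $K(s,s)$ has exactly $m+k$ peaks for all $m\ge2$ and all sets of simple knots if and only if (3.3) holds.

Thus a density proportional to $e^{\theta t}$ has this property exactly when $|\theta|\le1$. A density proportional to $t^{a-1}(1-t)^{b-1}$ has it exactly when $a\le1$ and $b\le1$. For the beta case, note that $tf'/f\le a-1$ when $b>1$, so Theorem 3.2 applies. The case $a>1$ is its mirror image.

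Theorems 3.1 and 3.2 are proved in Appendix B.

As an illustration, take cubic splines on $[-1,1]$ with one knot at 0, and the uniform design. Orthonormalizing $1,s,s^2,s^3,|s|^3$ gives

$$K(s,s)=1+3s^2+\tfrac54(3s^2-1)^2+\tfrac74(5s^3-3s)^2+\tfrac74(16|s|^3-15s^2+1)^2,$$

$$K(s,-1)=2+\tfrac{15}2s-45s^2-\tfrac{35}2s^3+56|s|^3 .$$

There are five parameters and five peaks, the first at $z_0=-1$. To two decimals, the remaining points of (3.2) are as follows.

| $j$ | $b_j$ | trough $y_j$ | $a_j$ | peak $z_j$ |
|---|---|---|---|---|
| 1 | −0.88 | −0.76 | −0.70 | −0.61 |
| 2 | −0.43 | −0.28 | −0.16 | 0 |
| 3 | 0.16 | 0.28 | 0.43 | 0.61 |
| 4 | 0.70 | 0.76 | 0.88 | 1 |

## 4. Finite samples

Now let $\mu$ be the empirical measure of $t_1,\dots,t_n$, so that $\sigma^2v_r/n$ is the exact variance. Let $f$ be any positive continuous density on $[0,1]$; condition (3.3) is no longer assumed. Write $h$ for the largest cell length, and suppose that every cell has length at least $h/R$. Put

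$$\Delta=\sup_{|J|\le h}\Big|\mu(J)-\int_Jf\Big|,\qquad \Omega=\sup_{|s-t|\le h}|f(s)-f(t)|,$$

where $J$ ranges over subintervals of $[0,1]$.

**Theorem 4.1.** There is an $\epsilon>0$, depending only on $m$, $R$, $\min f$ and $\max f$, with the following property. If $\Delta/h+\Omega\le\epsilon$, then $\mu$ is a design, and $v_r$ is fully oscillating for every $0\le r\le m-2$.

The proof is in Appendix B.

**Corollary 4.1.** Fix $m$ and $R$.

(a) For equally spaced observations on $[0,1]$, $\operatorname{Var}\hat g(s)$ has exactly $m+k$ peaks as soon as $nh$ exceeds a constant depending only on $m$ and $R$.

(b) Let the $t_i$ be independent with a positive continuous density on $[0,1]$. Let the knots be nonrandom, with $h\to0$ and $nh/\log n\to\infty$. Then, with probability tending to one, the variance of $\hat g(s)$ given the $t_i$ has exactly $m+k$ peaks.

*Proof.* In (a) take $f=1$, so that $\Omega=0$ and $\Delta\le2/n$.

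In (b) we have $\Omega\to0$. Fix $\delta>0$ and divide $[0,1]$ into $\lceil1/(\delta h)\rceil$ equal intervals. By Chernoff's bound, with probability tending to one, each has empirical mass within a factor $1\pm\delta$ of its probability. On that event $\Delta\le C\delta h$, where $C$ depends only on $f$. Now choose $\delta$ small. □

## 5. Some remarks

**1. Location of the peaks.** Let $v_0$ be fully oscillating. On $(0,\xi_l)$ the function $A$ belongs to a spline space of dimension $m+l-1$. It therefore changes sign at most $m+l-2$ times there, so $a_{m+l-1}\ge\xi_l$. Applying the same argument to $B$ on $(\xi_l,1)$ gives $b_l\le\xi_l$.

By (3.2), it follows that $N_j(z_{j-1})>0$ for $j=1,\dots,d$. Each B-spline thus has its own peak. By Property 1, a spline in $S$ is determined by its values at the peaks of the variance.

**2. The cubic case.** Under the assumptions of Huang and Studden (1992), Corollary 4.1(a) applies for large $n$. The exact variance then has $k+4$ peaks, although there are only $k+2$ knots, endpoints included. A rule of one peak per knot is therefore always two short.

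**3. The slope of the variance.** The proof of (2.3) works equally well when $\Lambda$ is evaluation at $x$. For the uniform design and $q=1$ it gives

$$v_0'=B^2-A^2+2(m-1)\sum_{i=1}^k\alpha_i\beta_i .$$

When $k=0$ this is the Legendre factorization mentioned in Section 1. In general, the slope is the sum of one term for each endpoint and one for each knot.

**4. Other designs.** Peaks can be lost at low order too. For cubic polynomials and the standard normal design, $v_0'(s)=s(3-2s^2+s^4)$, which has a single real zero. By continuity, the same is true for the normal law truncated to a wide symmetric interval. There are then two peaks rather than four.

For $k=0$, counting degrees shows that no design gives more than $d$ peaks. We do not know whether this upper bound holds for every design when $k\ge1$.

## Appendix A.

This appendix proves Proposition 2.1 and inequality (2.4).

Take any ordered basis of $S$, or of $S+\mathbb R\psi_i$. Its collocation determinants are a fixed nonzero multiple of those of the corresponding truncated power list in Property 2. We call the sign of this multiple the *orientation* of the basis. By Property 1, the B-spline basis has orientation $+1$.

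**Lemma A.1.** Let $(u_1,\dots,u_e,\phi,\chi)$ be a basis of $S$, or of $S+\mathbb R\psi_i$, with orientation $\eta$. Suppose that $(u_1,\dots,u_e)$ has nonnegative collocation determinants, and that $\phi$ and $\chi$ are orthogonal to every $u_a$. Then

$$\eta\,W(\phi^{(r)},\chi^{(r)})\ge0\quad\text{on }[0,1].$$

*Proof.* By continuity on each cell, it suffices to consider a point $x$ inside a cell. For $t_1<\dots<t_e$, let $D(\mathbf t)$ be the determinant whose rows are obtained by applying the functionals

$$u\mapsto u(t_1),\ \dots,\ u(t_e),\ u^{(r)}(x),\ u^{(r+1)}(x)$$

to the basis. Expand $D$ along its last two rows and apply Property 4 to each term. Orthogonality leaves only one term, and we obtain

$$\int_{t_1<\dots<t_e}\det[u_a(t_b)]\,D(\mathbf t)\,d\mu(t_1)\cdots d\mu(t_e)=\det[\langle u_a,u_b\rangle]\;W(\phi^{(r)},\chi^{(r)})(x).$$

The Gram determinant on the right is positive. It is therefore enough to show that $D\ge0$ when the basis is the truncated power list. We use induction on $r$, noting that $e\ge m-2\ge r$.

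Let $r=0$. If some $t_b$ equals $x$, then $D=0$. Otherwise $D$ is the limit, as $y\downarrow x$, of $(y-x)^{-1}$ times the determinant of values at $t_1,\dots,t_e,x,y$. For $y$ near $x$, no $t_b$ lies between $x$ and $y$. Sorting these points is then an even permutation, and Property 2 gives $D\ge0$.

Let $r\ge1$. The first basis function is 1, and all the others are absolutely continuous. Replace rows $2,\dots,e$ by differences of consecutive rows, and expand along the first column. This gives

$$D(\mathbf t)=\int_{t_1}^{t_2}\cdots\int_{t_{e-1}}^{t_e}\tilde D(s_1,\dots,s_{e-1})\,ds_{e-1}\cdots ds_1 .$$

Here $\tilde D$ is formed in the same way from the derivatives of the remaining basis functions, with $r-1$ in place of $r$. Up to positive factors, these derivatives are the truncated power list of order $m-1$. Hence $\tilde D\ge0$. □

**Proof of (2.4).** Put $p=m+i$. The functions $A$ and $\alpha_i$ represent the coefficients of $\tau_1$ and $\tau_p$.

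First let $\mathbf u$ be the list $(\tau_1,\dots,\tau_d)$ with $\tau_1$ and $\tau_p$ removed. Both $A$ and $\alpha_i$ are orthogonal to $\mathbf u$. Their coefficients on $\tau_1$ and $\tau_p$ form their Gram matrix, which has positive determinant. So $(\mathbf u,A,\alpha_i)$ has the same orientation as $(\mathbf u,\tau_1,\tau_p)$. This orientation is $(-1)^p$, because $p-2$ transpositions bring $\tau_p$ next to $\tau_1$, and moving the pair to the end is an even permutation.

Next let $\mathbf u=(\tau_2,\dots,\tau_d)$. Both $A$ and $\beta_i$ are orthogonal to $\mathbf u$. The coefficient of $\tau_1$ in $A$ is $A(0)>0$, and $\beta_i-\psi_i\in S$. So $(\mathbf u,A,\beta_i)$ has the same orientation as $(\mathbf u,\tau_1,\psi_i)$. Since $\psi_i$ occupies position $p$ in the enlarged list, this orientation is again $(-1)^p$.

By Lemma A.1, both $(-1)^pW(F,\alpha_i^{(r)})$ and $(-1)^pW(F,\beta_i^{(r)})$ are nonnegative. Their product at $x$ is $(\Lambda\alpha_i)(\Lambda\beta_i)$. □

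**Lemma A.2.** Every nontrivial combination of $A$ and $B$ alternates at $d-1$ points. Each of $A$ and $B$ alternates at $d$ points.

*Proof.* Let $u=\sum c_jN_j$ be such a combination. It is nonzero, since evaluation at 0 and evaluation at 1 are independent functionals on $S$. It is orthogonal to $N_2,\dots,N_{d-1}$, which vanish at both endpoints.

We first show that $u$ does not vanish identically on any cell. Suppose that it vanishes on $(\xi_l,\xi_{l+1})$. Then $c_{l+1}=\dots=c_{l+m}=0$, so $u=\sum_{j\le l}c_jN_j$ on $[0,\xi_{l+1}]$. This interval contains the supports of $N_2,\dots,N_{l+1}$. Hence

$$\sum_{j=1}^l\langle N_{i+1},N_j\rangle c_j=0,\qquad i=1,\dots,l.$$

Both $N_j$ and $N_{j+1}$ are positive on $(\xi_{j-1},\xi_j)$. By Properties 1 and 4, this system has positive determinant, so $c_1=\dots=c_l=0$. The remaining coefficients vanish by the mirror argument, contradicting $u\ne0$.

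Thus $u$ has finitely many zeros. Suppose that it changes sign $e<d-2$ times. Apply Property 3 to $N_2,\dots,N_{e+2}$ to get a nonzero $w$ in their span with $uw\ge0$. On some cell, $uw$ is a nonzero polynomial of degree at most $2m-2$. That cell contains at least $2m-1$ support points, so $\langle u,w\rangle>0$, a contradiction.

The function $A$ is also orthogonal to $N_d$, and $B$ is also orthogonal to $N_1$. For these two functions the same argument gives $d-1$ sign changes. □

**Proof of Proposition 2.1.** The $r$-th derivatives of members of $S$ form a spline space $S_r$ of order $m-r\ge2$ and dimension $\ell+1$. It contains the linear functions, and none of its members alternates at $\ell+2$ points. Each differentiation loses at most one point of alternation. So, by Lemma A.2, every nontrivial combination of $F$ and $G$ alternates at $\ell$ points, and each of $F$ and $G$ alternates at $\ell+1$ points.

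*The Wronskian.* Suppose that $W(F,G)(x)=0$ at a point $x$ of a closed cell. Some nontrivial combination $u$ of $F$ and $G$ then satisfies $u(y)=O((y-x)^2)$ as $y\to x$ in that cell. Fix $\ell$ points at which $u$ alternates; none of them is $x$.

Add to $u$ a linear function that takes the values $\pm\delta|y-x|$ at $x$ and $\mp\delta|y-x|$ at $y$. Its supremum norm is at most $3\delta$. Choose $\delta$ small enough to preserve the signs at the $\ell$ fixed points, and then choose $y$ close to $x$. For one of the two choices of sign, the sum alternates at $\ell+2$ points. This is impossible, so $W(F,G)$ never vanishes.

To find its sign, apply Lemma A.1 with $\mathbf u=(N_2,\dots,N_{d-1})$. The coefficients of $A$ and $B$ on $N_1$ and $N_d$ form their Gram matrix. So $(\mathbf u,A,B)$ has the orientation of $(\mathbf u,N_1,N_d)$, which is $(-1)^d$. Hence $(-1)^dW(F,G)>0$.

*The zeros.* It follows that $F$ and $G$ have no common zero, and that each changes sign at each of its interior zeros. Each therefore has exactly $\ell$ interior zeros. Neither vanishes at an endpoint, for otherwise adding a small constant would produce $\ell+2$ points of alternation. Since $(-1)^dG/F$ increases strictly between its poles, the two sets of zeros interlace.

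*The endpoints.* The B-spline coefficients of a derivative are positive multiples of the first differences of the original coefficients. Hence

$$(-1)^{i+j-1}N_j^{(i)}(0)\ge0,\qquad 0\le i\le m-1,$$

with strict inequality for $j=1$. Combine this with the signs of the entries of $M^{-1}$ in Property 4. We find that $F(0)$ has sign $(-1)^r$ and $G(0)$ has sign $(-1)^{r+d-1}$.

So $(-1)^dG/F$ starts at a negative value and increases. It must therefore reach a zero before it reaches a pole, which gives $b_1<a_1$. It also shows that $W(F,G)/(FG)$ is negative on $[0,b_1)$. This function changes sign at each $a_j$ and each $b_j$, as claimed.

Finally, every term of

$$v_r'(0)=2\sum_{i,j}N_i^{(r)}(0)(M^{-1})_{ij}N_j^{(r+1)}(0)$$

is nonpositive, and the term with $i=j=1$ is negative. Thus $v_r'(0)<0$, and reflection gives $v_r'(1)>0$. □

## Appendix B.

Theorems 3.1 and 4.1 both rest on the following criterion. Recall that $\Lambda$ and $\omega$ depend on $x$.

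(B.1) For every $x\in(0,1)$ and every closed cell containing $x$, there is a $\kappa\ge0$ such that $\Lambda(q\omega')>0$ with $q(t)=1-\kappa(t-x)$.

**Lemma B.1.** Suppose that (B.1) holds for the given design and knots, and also for their images under $t\mapsto1-t$. Then $v_r$ is fully oscillating.

*Proof.* Write $K_{ij}$ for $\partial_s^i\partial_t^jK(s,t)$ at $s=t=x$. At the point $x$ we have

$$\omega^{(j)}=F'K_{rj}-FK_{r+1,j},\qquad (q\omega')^{(j)}=\omega^{(j+1)}-\kappa j\,\omega^{(j)},$$

$$v_r'=2K_{r,r+1},\qquad v_r''=2K_{r+1,r+1}+2K_{r,r+2},\qquad v_{r+1}'=2K_{r+1,r+2}.$$

For a function $H$, put

$$T(H)=v_r'H'^2-v_r''HH'+v_{r+1}'H^2 .$$

Substitution in (2.1) gives

$$2\Lambda(q\omega')=T(F)-\kappa\big\{2r\,v_rF'^2-(2r+1)v_r'FF'+2(r+1)v_{r+1}F^2\big\}.$$

The expression in braces is nonnegative wherever $Fv_r'=0$. Reflection exchanges $F$ with $\pm G$ and reverses the sign of $T$. Hence, on $(0,1)$,

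$$T(F)>0\ \text{ wherever }Fv_r'=0,\qquad T(G)<0\ \text{ wherever }Gv_r'=0.\tag{B.2}$$

At the zeros of $F$ and $G$ this says that

$$v_r'(b_j)<0<v_r'(a_j),\qquad j=1,\dots,\ell.\tag{B.3}$$

Now let $x$ be a zero of $v_r'$. By (B.3), neither $F$ nor $G$ vanishes at $x$. Dividing the inequalities in (B.2) by $F^2$ and $G^2$ gives

$$v_r''\,\frac{F'}F<v_{r+1}'<v_r''\,\frac{G'}G .$$

Therefore

$$v_r''\,\frac{W(F,G)}{FG}>0\quad\text{at every zero of }v_r'.\tag{B.4}$$

Suppose first that $r\le m-3$, so that $v_r'$ is continuous. By (B.4) and Proposition 2.1, $v_r'$ crosses zero upward at each of its zeros in an interval $(b_j,a_j)$. It crosses downward at each of its other zeros. By (B.3), it then has exactly one zero in each $(b_j,a_j)$ and exactly one in each $(a_j,b_{j+1})$. It has none in $(0,b_1)$ or $(a_\ell,1)$, because $v_r'(0)<0<v_r'(1)$. This proves (3.1) and (3.2).

If $r=m-2$, then $F$ and $G$ are broken lines with $\ell=k+1$ zeros each. Each has at most one zero in a closed cell, and so exactly one inside each cell. On a cell, $v_r''=2v_{r+1}>0$. Together with (B.3), this gives (3.1) and (3.2), with $z_j=\xi_j$. □

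**Proof of Theorem 3.1.** Condition (3.3) is invariant under reflection, so it suffices to verify (B.1). Take $\kappa=1/(1-x)$, so that $q(t)=(1-t)/(1-x)$. This is positive at every interior knot. Proposition 2.2 then gives

$$2(1-x)\,\Lambda(q\omega')\ge\int_0^1(\omega^2)'(t)\,(1-t)f(t)\,dt .$$

The function $(1-t)f(t)$ is positive and nonincreasing. It tends to 0 as $t\to1$, since $f$ is integrable. It therefore equals $\nu((t,1))$ almost everywhere, for a positive measure $\nu$ on $(0,1)$ that charges every interval $(t,1)$.

By Fubini's theorem and $\omega(0)=0$, the last integral equals $\int\omega^2\,d\nu$. This is positive, because $\omega(1)\ne0$ by (2.2). □

**Proof of Theorem 3.2.** Let $p_0,p_1,\dots$ be the orthonormal polynomials for $f$, and put $\lambda_j=\int tp_jp_{j-1}f\,dt$. Then $0<\lambda_j\le1$, and $v=v_0=\sum_{j<m}p_j^2$. We use three published results.

(i) Since $f>0$ on $(0,1)$, the recurrence coefficients converge, and $\lambda_j\to1/4$ (Rakhmanov, 1983).

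(ii) Under this convergence, $p_m^2/\sum_{j<m}p_j^2\to0$ uniformly on $[0,1]$ (Nevai, Totik and Zhang, 1991).

(iii) Consider monic polynomials of degrees $e\to\infty$, with all zeros in $[0,1]$ and supremum norms $4^{-e}\exp(o(e))$ on $[0,1]$. Their zeros have the arcsine limit distribution (Erdős and Turán, 1940).

Put $\rho=(tf)'/f$. By hypothesis there are constants $c,C>0$ and an open interval $J'$ such that $\rho\le C$ on $(0,1)$ and $\rho\le-c$ on $J'$. Fix a compact interval $J\subset J'$ of positive length. For $x\in J$ let $u=K(x,\cdot)$.

Since $tu'(t)$ has degree less than $m$, the reproducing property gives

$$xv'(x)=\int_0^1(u^2)'(t)\,tf(t)\,dt .$$

Integrate by parts over $[\delta,1-\delta]$. The boundary term at $1-\delta$ is nonnegative. The one at $\delta$ tends to zero along some sequence $\delta\to0$, because $f$ is integrable. Using $\int u^2f\,dt=v(x)$, we get

$$xv'(x)\ge c\,v(x)-(c+C)\int_{[0,1]\setminus J'}u^2f\,dt .$$

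By the Christoffel–Darboux formula and (ii),

$$\int_0^1(t-x)^2u(t)^2f(t)\,dt=\lambda_m^2\big\{p_m(x)^2+p_{m-1}(x)^2\big\}=o(v(x))$$

uniformly in $x$. Hence $v'>0$ throughout $J$ for all large $m$.

Suppose that $v$ has at least $m$ peaks for infinitely many $m$. For these $m$, it has at least $m-2$ interior maxima and $m-1$ interior minima. So all $2m-3$ zeros of $v'$ lie in $(0,1)$.

By (i), the leading coefficient of $v'$ is

$$(2m-2)(\lambda_1\cdots\lambda_{m-1})^{-2}=16^m\exp(o(m)).$$

By (ii), $\max_{[0,1]}v=\exp(o(m))$, and Markov's inequality gives the same upper bound for $|v'|$. Thus (iii) applies to $v'$ divided by its leading coefficient. It shows that $v'$ has zeros in $J$ for large $m$ along this sequence, a contradiction.

The last assertion of the theorem follows by reflection. □

**Proof of Theorem 4.1.** Below, $c$ and $C$ denote positive constants and $\gamma$ a constant in $(0,1)$. They depend only on $m$, $R$, $\min f$ and $\max f$. We take $\epsilon$ small.

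Divide each cell into $2m-1$ equal open intervals. Each has $\mu$-measure at least $ch-\Delta>0$, so $\mu$ is a design.

If $I$ is a cell with its left endpoint included (both endpoints for the last cell), and $H$ is a polynomial, integration by parts gives

$$\Big|\int_IH\,d\mu-\int_IHf\,dt\Big|\le\Delta\Big(\sup_I|H|+\int_I|H'|\,dt\Big).\tag{B.5}$$

Apply this to $H=u^2$, with $u\in S$, and use the equivalence of norms on polynomials of fixed degree. For small $\epsilon$ we obtain

$$c\int u^2dt\le\int u^2d\mu\le C\int u^2dt .$$

By the $L_2$ stability of the B-spline basis (Schumaker, 1981), the eigenvalues of $M$ lie in $[ch,Ch]$. The inverse of a band matrix with bounded condition number decays geometrically away from the diagonal (Demko, 1977). Hence

$$|(M^{-1})_{ij}|\le Ch^{-1}\gamma^{|i-j|}.$$

The hypotheses are invariant under reflection, so it remains to verify (B.1). The functional $\Lambda$ is nonzero on $S$ by (2.2), and it vanishes on all but at most $m$ of the B-splines. Rescaling $\Lambda$ and $\omega$ by a positive constant affects neither (B.1) nor Proposition 2.2. So we may assume that $\max_j|\Lambda N_j|=1$.

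From $\omega=\sum_{i,j}N_i\,(M^{-1})_{ij}\,\Lambda N_j$ we obtain

$$\int\omega^2dt\ge\frac ch,\qquad |\omega^{(l)}(t)|\le Ch^{-1-l}\gamma^{|t-x|/h},\quad l=0,\dots,m.\tag{B.6}$$

Take $\kappa=1/(Lh)$, where $L\ge1$ will be chosen below. Then $|q(t)|\le1+|t-x|/h$, and $q$ is negative only for $t>x+Lh$. We estimate the two parts of (2.3).

*The sum over the knots.* By (2.4), only knots with $y=(\xi_i-x)/h>L$ can contribute negative terms. The number $\Lambda\alpha_i$ is the jump of $\omega^{(m-1)}/(m-1)!$ at $\xi_i$, so (B.6) gives

$$|\Lambda\alpha_i|\le Ch^{-m}\gamma^{y}.$$

For such a knot $\psi_i$ vanishes near $x$, so $\Lambda\beta_i=-\langle\omega,\psi_i\rangle$. Each cell has $\mu$-measure at most $Ch$, and (B.6) gives

$$|\Lambda\beta_i|\le Ch^{m-2}\gamma^y .$$

An interval of length $h$ contains at most $R+1$ knots. Summing the bounds $Ch^{-2}(1+y)\gamma^{2y}$ over $y>L$ shows that the sum in (2.3) is at least $-Ch^{-2}\gamma^L$.

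*The integral.* Put $H=q\omega\omega'$. Apply (B.5) on each cell, together with (B.6) and the bound $|f(t)-f(x)|\le(1+|t-x|/h)\Omega$. This gives

$$\Big|\int H\,d\mu-f(x)\int_0^1H\,dt\Big|\le Ch^{-2}(\Delta/h+\Omega)\le C\epsilon h^{-2}.$$

Since $\omega(0)=0$,

$$2\int_0^1H\,dt=q(1)\omega(1)^2+\frac1{Lh}\int_0^1\omega^2dt\ \ge\ h^{-2}\Big(\frac cL-C\gamma^L\Big).$$

Here we used (B.6), and the fact that $q(1)<0$ only when $1-x>Lh$.

Combining the two parts, we find

$$h^2\Lambda(q\omega')\ge\frac cL-C\gamma^L-C\epsilon .$$

Choose $L$ so that $C\gamma^L<c/(2L)$, and then choose $\epsilon$ so that $C\epsilon<c/(2L)$. This proves (B.1), and Lemma B.1 gives the theorem. □
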